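# Extrapolation Across Shock Formation with a Fixed POD Basis: A Sharp Error Floor for Burgers' Equation with Sine Data

Claude

*Autonomous unpublished manuscript*

## Abstract

State correction can keep a reduced-order model close to an observed trajectory, but it cannot leave the reduced subspace. We determine the resulting error floor for Burgers' equation with sine initial data, when the subspace is obtained by Proper Orthogonal Decomposition (POD) of the trajectory over an initial time interval.

Suppose that training stops at a fixed time before the inviscid breaking time. Without viscosity, the singular values decay exponentially in the rank $r$, yet the best $L^2$ error at any fixed post-shock time is asymptotic to $Cr^{-1/2}$. We compute $C$ exactly. With viscosity $\nu$, we obtain the exact error law when $r\to\infty$ and $\nu r$ tends to a positive constant, and a lower bound of order $r^{-1/2}$ whenever $\nu r$ is bounded.

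This is not a Kolmogorov barrier. One $r$-dimensional space approximates the entire trajectory, at every viscosity, with error $O(e^{-\sqrt r/2})$. POD itself achieves $O(e^{-c\sqrt r}+\nu^c)$ as soon as training includes the breaking time.

## 1. Introduction

A reduced-order model (ROM) is often asked to predict a regime that its training data do not contain. Kasyap, Mathur and Kalur [1] keep the basis and the learned operators fixed, and correct the reduced state by error-triggered 4D-Var. Their PDE benchmark is Burgers' equation with sine data, with training described as ending at the onset of the shock. They note that corrections cannot recover features missing from the POD subspace, but do not quantify this limitation. We ask how accurate such a forecast can become when sensors, triggers, windows and operators are all ideal, and how early training can stop.

The established lower bounds for linear model reduction concern Kolmogorov widths. Ohlberger and Rave [2] and Greif and Urban [3] obtained the order $r^{-1/2}$ for travelling discontinuities, and Ehrlacher et al. [4] studied widths for Burgers' equation. Hesthaven et al. [5] give a recent survey. The shock in [1] is stationary, however, and we show that its widths decay root-exponentially. Any algebraic obstruction must therefore come from the way the subspace is learned.

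A related literature quantifies the instability of analytic continuation [6, 7]. It suggests that reconstructing a singular function from analytic snapshots requires very large coefficients. To turn this into a statement about POD rank, one must bound the snapshot singular values from below. To show that the statement is sharp, one must also identify the POD subspace.

We do both using complex singularities. Burgers poles and their condensation onto inviscid branch cuts were studied by Bessis and Fournier [8] and Senouf [9], and for sine data by Weideman [10]. Lemmas 1 and 2 are versions of that known picture, proved with the uniformity needed here. We also use the Fubini and Fay spectra [11], Blaschke products as in Fisher and Micchelli [12], Zolotarev's distribution of nodes [13], and Newman's rational approximation [14].

Scale time so that breaking occurs at time one. Let $E_r(t)$ be the distance of the solution from the rank-$r$ POD space trained on $[0,T]$. Our contributions are:

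1. For fixed $0<T<1<t$, we show that $r$ POD modes are asymptotically as accurate as $\kappa r$ Fourier modes, with $\kappa=\kappa(T)$ explicit. If $2U$ is the shock strength, then
$$
E_r(t)^2\sim\frac{4U^2}{\pi^2\kappa r}\quad(\nu=0),\qquad
E_r(t)^2\sim\frac{8\nu U/\pi}{e^{2\pi\kappa\nu r/U}-1}\quad(\nu r\to s\in(0,\infty)).
$$
2. In these two regimes, we find the exact exponential decay rate of the singular values. We also obtain the same error law for arbitrary snapshot combinations with a prescribed coefficient budget.
3. For fixed $0<T<1<t$, we prove $E_r(t)\ge cr^{-1/2}$ for large $r$, uniformly for bounded $\nu r$.
4. For fixed $T\ge1$, we prove $E_r(t)\le C(e^{-\sqrt r}+\nu)^c$ at all times.

Section 2 fixes the setting. Section 3 compares POD spaces with explicit rational spaces, and Section 4 proves the main results. Section 5 discusses their scope. The appendices prove two inverse estimates.

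## 2. Problem Setting and Methodological Background

### 2.1 Full-Order Model

We consider the $2\pi$-periodic problem
$$
u_t+uu_x=\nu u_{xx},\qquad u(x,0)=-\sin x, \tag{1}
$$
taking the entropy solution when $\nu=0$. The problem in [1] becomes (1) under $x\mapsto2\pi x-\pi$, $t\mapsto2\pi t$ and $\nu\mapsto2\pi\nu$. For $t>1$, the inviscid solution jumps from $U$ to $-U$ at $x=0$, where
$$
U=\sin(tU),\qquad 0<tU<\pi .
$$

Write $-u(x,t)=\sum_{k\ge1}c_k(t)\sin kx$, and use the norm $\|v\|^2=\pi^{-1}\int_{-\pi}^{\pi}v^2$. The energy and total-variation inequalities give $\|u(t)\|\le1$ and $|c_k|\le4/(\pi k)$.

We identify $\sum f_k\sin kx$ isometrically with $f(z)=\sum f_kz^{k-1}$ in the Hardy space $H$ of the unit disc, with real coefficients. Let $F_t\in H$ represent $-u(t)$. The function $e_a(z)=(1-az)^{-1}$ represents evaluation at $a\in[0,1)$.

### 2.2 POD and the State-Correction Floor

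Define $S:H\to L^2(0,T)$ by
$$
(Sf)(t)=G_f(t):=\langle F_t,f\rangle .
$$
Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The POD space $V_r$ is spanned by its first $r$ right singular vectors, with ties resolved arbitrarily. Set
$$
E_r(t)=\operatorname{dist}(F_t,V_r).
$$
Every corrected forecast in $V_r$ has error at least $E_r(t)$. The 4D-Var problem in [1] attains this value with a one-level window, exact full-state observations and vanishing background weight. Thus $E_r$ is exactly the limit of state correction.

We also consider all snapshot combinations with coefficient budget $M$:
$$
D(M,t)=\inf\Big\{\Big\|F_t-\int_{[0,T]}F_{t'}\,d\mu(t')\Big\|:\ |\mu|([0,T])\le M\Big\}.
$$
The POD projection of $F_t$ equals $S^*\psi$ for some $\psi$ with $\|\psi\|_{L^2}\le1/\sigma_r$. Hence
$$
E_r(t)\ge D(1/\sigma_r,t)\qquad(T\le1). \tag{2}
$$

### 2.3 Constants and Asymptotic Regimes

For $0<t<1$, put
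$$
Y(t)=\operatorname{arccosh}(1/t)-\sqrt{1-t^2},\qquad \Omega(t)=e^{-Y(t)}.
$$
Then $Y'=-\sqrt{1-t^2}/t$ and $t\le\Omega(t)\le2t$. Also $Y(t)\asymp(1-t)^{3/2}$ as $t\uparrow1$. For $T<1$, define
$$
\omega=\Omega(T),\qquad I=[0,\omega],\qquad \ell=\frac{1-\omega}{1+\omega},\qquad \ell'=\sqrt{1-\ell^2},
$$
$$
\gamma=\frac{\pi K(\ell)}{K(\ell')},\qquad \kappa=\frac{\pi}{2\ell K(\ell')}, \tag{3}
$$
where $K$ is the complete elliptic integral of the first kind, as a function of the modulus. We write $\|f\|_I=\max_I|f|$ and $\|G_f\|_\infty=\max_{[0,T]}|G_f|$.

A sequence of pairs $(r,\nu)$ is *admissible* if $r\to\infty$ and $\nu r\to s\in[0,\infty)$. It is *regular* if, in addition, either $\nu\equiv0$ or $s>0$.

Positive constants $c,C$ may depend on fixed parameters, but not on $r$, $\nu$ or $f$. The letter $Q\ge1$ denotes a bound of the form $C(1-T)^{-C}$ with $C$ absolute.

## 3. Proposed Approach: Comparison with Rational Subspaces

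We first represent every snapshot as a positive mixture of the functions $e_a$. We then show that training controls a test function on $I$, and use this to replace POD by a rational space whose error can be computed.

### 3.1 Pole Structure of the Snapshots

**Lemma 1 (Positive Pole Representation).** *For all $\nu,t\ge0$, there is a positive measure $m_t$ on $[0,1)$, of mass at most one, such that*
$$
F_t=\int e_a\,dm_t(a),\qquad G_f(t)=\int f\,dm_t .
$$
*With absolute constants, for $0<h\le1$,*
$$
m_t([1-h,1))\le Ch,\qquad \int_{[1-h,1)}\|e_a\|\,dm_t\le C\sqrt h. \tag{4}
$$
*For $t<1$, the support lies in $[0,\Omega(t)]$. For $\nu,t>0$, we have $m_t=4\nu\sum_ja_j\delta_{a_j}$, where $a_j=e^{-y_j}$ and $0<y_1\le y_2\le\cdots$.*

*Proof.* For $t=0$, take $m_0=\delta_0$. Suppose next that $\nu,t>0$. The Cole–Hopf formula gives $u=-2\nu\theta_x/\theta$, where $\theta_t=\nu\theta_{xx}$. With $z=e^{ix}$,
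$$
\theta(x,0)=e^{-\cos x/(2\nu)}=\lim_{N\to\infty}\Big(1-\frac z{4\nu N}\Big)^N\Big(1-\frac1{4\nu Nz}\Big)^N.
$$
Heat flow multiplies the coefficient of $z^k$ by $e^{-\nu tk^2}$. Laguerre's theorem states that the multipliers $q^{k^2}$, $0<q<1$, preserve real-rootedness of polynomials [15]. Shifting the index only rescales $z$ and the polynomial, so this applies to Laurent polynomials. Their coefficients alternate in sign, so their zeros stay positive. By Hurwitz's theorem, $\theta(\cdot,t)$ has only positive zeros in $z$.

Since $|\theta|\le C_{\nu,t}\exp(C_{\nu,t}|\operatorname{Im}x|^2)$, it is an entire function of $\cos x$ of order zero. It is positive for real $x$. Hadamard factorisation therefore makes it proportional to $\prod_j(1-2a_j\cos x+a_j^2)$. Logarithmic differentiation gives $c_k=4\nu\sum_ja_j^k$. The mass of $m_t$ is $c_1\le1$.

For $0\le y<y_1(t)$, let $v(y,t)=iu(iy,t)=\sum c_k\sinh ky$. Then
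$$
v_t-vv_y=-\nu v_{yy}\le0 .
$$
Along the curve $y'=-v$ starting at $y_0>0$, we thus have $v\le\sinh y_0$ and $y\ge y_0-t\sinh y_0$. While this lower bound is positive, the curve cannot meet the first pole, because
$$
v\ge\frac{2\nu\sinh y}{\cosh y_1-\cosh y}.
$$
For a given final time $t<1$, choosing $\cosh y_0=1/t$ gives $y_1(t)\ge Y(t)$.

For $\nu=0$, take a weak limit of the measures on $[0,1]$. The bound $c_k\le4/(\pi k)$ excludes an atom at one. With $k=\lfloor1/h\rfloor$, it also gives the first estimate in (4). The second follows by dyadic summation, since $\|e_a\|=(1-a^2)^{-1/2}$. ∎

**Lemma 2 (Separation of the Leading Pole).** *Fix $T<1$. For sufficiently small $\nu>0$ and all $0<t\le T$,*
$$
y_1(t)\le Y(t)+C(\nu t)^{2/3},\qquad y_2(t)-y_1(t)\ge c(\nu t)^{2/3}.
$$

*Proof.* Put $h=\nu t$ and $p=\sqrt{1-t^2}$. We have
$$
\theta(x,t)\ \propto\ \int_{\mathbb R}\exp\Big(-\frac{(x-\xi)^2/2+t\cos\xi}{2h}\Big)d\xi. \tag{5}
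$$
Set $x=i(Y(t)+\eta)$ and shift to $\xi=\zeta+i\operatorname{arccosh}(1/t)$. Up to a nonvanishing factor, the integral becomes
$$
\int e^{-(\phi(\zeta)-i\eta\zeta)/(2h)}d\zeta,\qquad
\phi(\zeta)=\frac{\zeta^2}2+\cos\zeta-1+ip(\zeta-\sin\zeta).
$$
Here $\phi(\zeta)=ip\zeta^3/6+O(\zeta^4)$.

Deform the contour to $\zeta=v-ib$, where $v\in\mathbb R$ and $b=\delta\min(|v|,1)$. For small fixed $\delta>0$, Taylor expansion in $b$ gives
$$
\operatorname{Re}\phi(v-ib)=\frac{v^2}2+\cos v-1+bp(1-\cos v)+O\big(b^2\min(|v|,1)\big)\ge c\min(|v|^3,v^2).
$$
Now substitute $\zeta=(4h/p)^{1/3}w$ and $\eta=(2ph^2)^{1/3}X$. As $h\to0$, dominated convergence shows that the rescaled integral tends to $2\pi\operatorname{Ai}(-X)$. Convergence is locally uniform in complex $X$ and uniform for $p\in[\sqrt{1-T^2},1]$.

The limit has simple positive zeros, and Lemma 1 excludes poles below $Y(t)$. Hurwitz's theorem, applied to the first two zeros, proves both estimates. ∎

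### 3.2 Information Retained by the Training Interval

Let $u_n=\partial_t^{n-1}u/(n-1)!$. Equation (1) gives
$$
(n-1)u_n=-\tfrac12\partial_x\sum_{i+j=n}u_iu_j+\nu\partial_x^2u_{n-1}. \tag{6}
$$
At $t=0$, $u_n$ is an odd trigonometric polynomial of degree $n$. Its $e^{inx}$ coefficient is $iD_n$, where $D_1=1/2$ and $(n-1)D_n=\frac n2\sum_{i+j=n}D_iD_j$. This is the recurrence for Cayley's tree numbers, so
$$
D_n=2^{-n}n^{n-1}/n!\ \ge\ 2^{-n}. \tag{7}
$$
Put $g_n=G_f^{(n-1)}(0)/(n-1)!$. The map $(f_n)\mapsto(g_n)$ is therefore lower triangular, with diagonal $2D_n$ independent of $\nu$.

**Lemma 3 (Viscosity-Uniform Time Regularity).** *For $0\le t\le T<1$,*
$$
\|\partial_t^Nu(t)\|/N!\le Q\,[Q(1+\nu N)]^N.
$$
*Let $\|f\|\le1$, $0<\tau\le T$ and $\Delta=Q[Q(1+\nu N)\tau]^N$. Then*
$$
\|G_f\|_\infty\le N\tau^{-1/2}\|Sf\|+(N+1)\Delta, \tag{8}
$$
$$
\tau^{n-1}|g_n|\le6^N(\|G_f\|_\infty+\Delta)\qquad(1\le n\le N). \tag{9}
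$$

*Proof.* Put $d_0=\min(1,Y(T)/2)$. Lemma 1 gives $c_k\le\omega^{k-1}$, so $|u|\le A_0:=C/d_0$ on $|\operatorname{Im}x|\le d_0$. We use Nagumo's shrinking-strip argument to show that, for all $0<d\le d_0$,
$$
\sup_{|\operatorname{Im}x|\le d_0-d}|u_n|\le\frac{A_0}{n^2}(A\Lambda)^{n-1},\qquad \Lambda=\frac1d+\frac{\nu n}{d^2}.
$$
The case $n=1$ is clear. For the inductive step, use the preceding bounds with $d(1-1/n)$ in place of $d$, and apply Cauchy's estimate with radius $d/n$ in (6). Since $\sum_{i+j=n}(ij)^{-2}\le Cn^{-2}$ and $(1-1/n)^{-2(n-2)}\le e^2$, we obtain
$$
(n-1)|u_n|\le Cn\,A_0^2n^{-2}\Lambda(A\Lambda)^{n-2}.
$$
The induction closes with $A=2CA_0$. Taking $d=d_0$ proves the derivative bound.

On any interval of length $\tau$, $G_f$ is thus within $\Delta$ of a Taylor polynomial of degree below $N$. The Legendre expansion bounds the maximum of such a polynomial by $N\tau^{-1/2}$ times its $L^2$ norm, proving (8). A polynomial of degree below $N$ that is bounded by one on $[0,1]$ is bounded by $(3+\sqrt8)^N$ on the unit disc, by Bernstein's inequality. Cauchy's estimate then proves (9). ∎

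For bounded $\nu r$ and large $r$, taking $N=r$ and $\tau=1/r$ gives
$$
\|G_f\|_\infty\le Cr^{3/2}\|Sf\|+(C/r)^r. \tag{10}
$$

**Proposition 1 (Two-Sided Training Estimate).** *Fix $T<1$. For every $\nu\ge0$,*
$$
\|Sf\|\le\|G_f\|_\infty\le\|f\|_I .
$$
*Along a regular sequence, for every fixed $A>0$ and uniformly for $\|f\|\le1$,*
$$
\|f\|_I\le e^{o(r)}\big(\|Sf\|+e^{-Ar}\big). \tag{11}
$$

*Proof.* The first statement follows from Lemma 1. For $\nu=0$, Appendix A proves
$$
\|f\|_I\le QN^4(\|G_f\|_\infty+\omega^N)\qquad(N\ge1). \tag{12}
$$
For $\nu\downarrow0$ and each fixed $A'>0$, Appendix B proves
$$
\|f\|_I\le e^{o(1/\nu)}(\|G_f\|_\infty+e^{-A'/\nu}). \tag{13}
$$
Combine (10) with (12) for $N=r^2$, or with (13) for $A'>As$. ∎

### 3.3 Rational Comparison Spaces

For distinct $\alpha_1,\dots,\alpha_n\in[0,1)$, let
$$
B(z)=\prod_j\frac{z-\alpha_j}{1-\alpha_jz},\qquad W=\operatorname{span}\{e_{\alpha_j}\}.
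$$
Then $W^\perp=BH$, and the projection of $e_a$ onto $W^\perp$ is $B(a)Be_a$. Consequently,
$$
\operatorname{dist}(F_t,W)=[B]_t,\qquad
[g]_t^2:=\Big\|\int g(a)e_a\,dm_t\Big\|^2=\sum_{k\ge1}\Big(\int g(a)a^{k-1}dm_t\Big)^2. \tag{14}
$$
Since $m_t$ is positive, $|g|\le h$ implies $[g]_t\le[h]_t$. Also $[1]_t\le1$, and $[a^N]_t$ is the Fourier tail
$$
R(N,t)=\Big(\sum_{k>N}c_k(t)^2\Big)^{1/2}.
$$

Under $w=(1-a)/(1+a)$, the factors of $B$ become $(w_j-w)/(w_j+w)$, and $I$ becomes $[\ell,1]$. On this interval, introduce the probability measure
$$
d\lambda(v)=\frac{dv}{K(\ell')\sqrt{(v^2-\ell^2)(1-v^2)}}.
$$
Choose the nodes by $\lambda([\ell,w_j])=j/n$. Denote the resulting product, space and orthogonal projector by $B_n$, $W_n$ and $P_n$.

**Lemma 4 (Equivalent Fourier Resolution).** *For $n\ge2$,*
$$
\|B_n\|_I\le n^Ce^{-\gamma n},\qquad \|P_nf\|\le n^Ce^{\gamma n}\|f\|_I. \tag{15}
$$
*For each $\varepsilon\in(0,1)$ and all large $n$, uniformly in $t,\nu\ge0$,*
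$$
R((1+\varepsilon)\kappa n,t)-e^{-cn}\le\operatorname{dist}(F_t,W_n)\le R((1-\varepsilon)\kappa n,t)+e^{-cn}. \tag{16}
$$

*Proof.* Let $\Gamma(w,v)=\log|(w+v)/(w-v)|\ge0$. Substituting $v^2$ reduces the derivative of the potential $\int\Gamma(w,v)\,d\lambda(v)$ to the Stieltjes transform of an arcsine law. This derivative vanishes on $(\ell,1)$, and on $[0,\ell)$ it equals
$$
\frac{\pi}{K(\ell')\sqrt{(\ell^2-w^2)(1-w^2)}}.
$$
The potential is continuous and vanishes at zero, so it equals $\gamma$ on $[\ell,1]$. Its derivative at zero gives $\int v^{-1}d\lambda=\kappa$.

Every interval $J$ satisfies $\lambda(J)\le C|J|^{1/2}$, so the nodes are at least $cn^{-2}$ apart. Fix $w\in[\ell,1]$ and truncate $\Gamma(w,\cdot)$ at height $C\log n$, with $C$ large. This changes its integral by $O(1/n)$, and changes its value only at the node nearest to $w$, if at any. The truncated function has variation $O(\log n)$. Comparing its quantile sum with its integral gives
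$$
\sum_{j\ne\text{nearest}}\Gamma(w,w_j)=\gamma n+O(\log n). \tag{17}
$$
This proves the first bound in (15).

Let $B^{(j)}$ be $B_n$ without its $j$th factor. Since $P_nf$ interpolates $f$ at the nodes,
$$
P_nf=\sum_jf(\alpha_j)\frac{B^{(j)}}{B^{(j)}(\alpha_j)}(1-\alpha_j^2)e_{\alpha_j}.
$$
Equation (17) at $w=w_j$ proves the second bound.

Finally,
$$
\frac{\log B_n(a)}{n\log a}=\frac1n\sum_j\frac{\operatorname{artanh}(w/w_j)}{\operatorname{artanh}w}\longrightarrow\kappa
$$
jointly as $n\to\infty$ and $a\uparrow1$. On a fixed interval next to one, $B_n(a)$ therefore lies between $a^{(1+\varepsilon/2)\kappa n}$ and $a^{(1-\varepsilon/2)\kappa n}$. On the rest of $[0,1)$, all three functions are exponentially small. Monotonicity of the seminorm (14) gives (16). ∎

### 3.4 Post-Shock Fourier Tail

**Lemma 5 (Tail of the Shock Spectrum).** *Fix $t>1$ and $b>0$. Along an admissible sequence,*
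$$
rR(br,t)^2\to\int_b^\infty\Psi_s(\xi)^2d\xi,\qquad
\Psi_s(\xi)=\frac{2s}{\sinh(\pi s\xi/U)},\quad \Psi_0(\xi)=\frac{2U}{\pi\xi}.
$$

*Proof.* The even function $\xi^2/2+t\cos\xi$ has exactly two global minima, at $\pm tU$. Laplace's method in (5) gives, for $X>0$,
$$
-u(X/r,t)\to U\tanh\frac{UX}{2s}.
$$
For $s=0$, the positive minimum dominates and the limit is $U$. This also holds for the entropy solution.

Let $\mu_r$ be $r$ times the image of $m_t$ under $y=r(1-a)$. By (4), $\mu_r([0,y])\le Cy$. Moreover,
$$
-u(X/r,t)=\int\frac{r\sin(X/r)}{y^2+4r^2(1-y/r)\sin^2(X/2r)}\,d\mu_r(y).
$$
For large $r$, the kernel lies between zero and $X/y^2$. Every vague limit $\mu$ therefore satisfies
$$
\int\frac X{X^2+y^2}\,d\mu(y)=U\tanh\frac{UX}{2s}.
$$
Uniqueness of the Stieltjes transform and the partial fractions of $\tanh$ identify $\mu$ as $4s\sum_{j\ge1}\delta_{(2j-1)\pi s/U}$ for $s>0$. For $s=0$, it is $(2U/\pi)\,dy$.

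If $k/r\to\xi>0$, it follows that
$$
rc_k=\int(1-y/r)^{k-1}d\mu_r\to\int e^{-\xi y}d\mu=\Psi_s(\xi).
$$
The bound $c_k\le4/(\pi k)$ permits dominated convergence in the tail sum. ∎

## 4. Results

### 4.1 Training Before the Breaking Time

Define
$$
\mathcal E(s)=\int_\kappa^\infty\Psi_s^2=
\begin{cases}
\dfrac{4U^2}{\pi^2\kappa},&s=0,\\[2ex]
\dfrac{8sU/\pi}{e^{2\pi\kappa s/U}-1},&s>0.
\end{cases}
$$

**Theorem 1 (Exact Extrapolation Floor).** *Fix $0<T<1<t$. Along every regular sequence,*
$$
\sigma_r=e^{-\gamma r+o(r)},\qquad rE_r(t)^2\to\mathcal E(s).
$$
*If $M=e^{\gamma r+o(r)}$, then along every admissible sequence,*
$$
\liminf rD(M,t)^2\ge\mathcal E(s). \tag{18}
$$
*Along regular sequences, $rD(M,t)^2\to\mathcal E(s)$.*

*Proof.* **Singular values.** A unit vector $f\in W_r^\perp$ has the form $B_rg$ with $\|g\|=1$. Proposition 1, (15) and the min–max principle give
$$
\sigma_{r+1}\le C\|B_r\|_I\le r^Ce^{-\gamma r}. \tag{19}
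$$
Along a regular sequence, (11) and (15) show that every unit $f\in W_r$ satisfies
$$
1\le r^Ce^{\gamma r}\|f\|_I\le e^{\gamma r+o(r)}(\|Sf\|+e^{-2\gamma r}).
$$
Thus $\sigma_r\ge e^{-\gamma r-o(r)}$, which proves the first assertion.

**Lower bounds.** Fix $\varepsilon\in(0,1)$ and set $n_\pm=\lfloor(1\pm\varepsilon)r\rfloor$. By (14), every training snapshot is within $\|B_{n_+}\|_I$ of $W_{n_+}$. A combination with budget $M$ is within $M\|B_{n_+}\|_I$ of that space. Hence
$$
D(M,t)\ge\operatorname{dist}(F_t,W_{n_+})-e^{-\gamma\varepsilon r+o(r)}.
$$
Apply Lemmas 4 and 5, and then let $\varepsilon\downarrow0$. This proves (18). For regular sequences, (2) gives the same lower bound for $E_r$.

**Upper bounds.** Along a regular sequence, suppose that $\|f\|\le1$ and $\|Sf\|\le\max(\sigma_{r+1},1/M)$. Equations (11), (15) and (19) give $\|P_{n_-}f\|\le e^{-\gamma\varepsilon r+o(r)}$. Therefore
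$$
\langle F_t,f\rangle\le\operatorname{dist}(F_t,W_{n_-})+e^{-\gamma\varepsilon r+o(r)}. \tag{20}
$$
Every unit $f\perp V_r$ qualifies, so the right side of (20) bounds $E_r(t)$.

The dual formula for distance to a convex set gives
$$
D(M,t)=\sup_{\|f\|\le1}\big(\langle F_t,f\rangle-M\|G_f\|_\infty\big).
$$
Any $f$ giving a positive value has $\|Sf\|\le1/M$. Thus the right side of (20) also bounds $D(M,t)$. Lemmas 4 and 5, followed by $\varepsilon\downarrow0$, finish the proof. ∎

**Remark 1 (Beyond POD).** Bound (18) places no restriction on the number or location of snapshots within $[0,T]$, and the coefficients may depend on the target. It therefore covers nonlinear decoders whose outputs are snapshot combinations, such as regression-fitted quadratic manifolds [16], with $M$ the $\ell^1$ norm of their weights. At zero viscosity,
$$
D(M,t)^2\sim\frac{4U^2\gamma}{\pi^2\kappa\log M}.
$$

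The next result includes positive viscosities with $\nu r\to0$, where Theorem 1 does not determine the singular values.

**Theorem 2 (Viscosity-Uniform Lower Bound).** *Fix $0<T<1<t$ and $s_0>0$. There are $c>0$ and $r_0$ such that*
$$
E_r(t)\ge cr^{-1/2}\qquad\text{whenever } r\ge r_0,\quad 0\le\nu\le s_0/r.
$$

*Proof.* Let $N=2r$, and consider the triangular map $(f_1,\dots,f_N)\mapsto(g_1,\dots,g_N)$. Denote its singular values by $s_1\ge\dots\ge s_N$. Lemma 3 gives $s_1\le C^N$, while (7) gives
$$
2^{-N^2}\le\prod_js_j\le s_1^{r-1}s_r^{r+1}.
$$
Thus there is an $r$-dimensional space on which every unit $f$ satisfies $\max_{n\le N}|g_n|\ge C_1^{-r}$.

Apply (9) with $jN$ in place of $N$ and with $\tau=[12Q(1+2js_0)]^{-1}$. For $n\le N$,
$$
|g_n|\le\tau^{-N}6^{jN}\|G_f\|_\infty+Q(2^{-j}/\tau)^N.
$$
Fix $j$ so large that $\tau\le T$ and the last term is at most $C_1^{-r}/2$. Then $\|G_f\|_\infty\ge e^{-Cr}$ for these $f$. By (10), $\sigma_r\ge e^{-\gamma Jr}$ for some fixed integer $J$ and all large $r$.

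Hence $E_r(t)\ge D(e^{\gamma Jr},t)$. If the theorem failed, there would be a sequence with $r\to\infty$ and $rE_r(t)^2\to0$, along which $\nu Jr$ converges. This contradicts (18), because $\mathcal E$ is positive. ∎

**Remark 2 (Discrete Snapshots).** Theorems 1 and 2 also hold for at least $r^4$ equispaced snapshots, with equal weights summing to $T$. Only (10) needs a new justification. By Markov's inequality, a polynomial of degree below $r$ on an interval of length $1/r$ is at least half its maximum modulus on a subinterval of length $1/(4r^3)$. That subinterval carries weight at least $cr^{-3}$, which gives (10).

### 4.2 Training That Includes the Breaking Time

**Theorem 3 (Root-Exponential Approximation).**

*(a) For each $r$, there is one $r$-dimensional space $W$ such that*
$$
\sup_{t,\nu\ge0}\operatorname{dist}(F_t,W)\le Ce^{-\sqrt r/2}.
$$

*(b) For fixed $T\ge1$ and all $r\ge1$ and $\nu\ge0$, the POD space satisfies*
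$$
\sup_{t\ge0}E_r(t)\le C(e^{-\sqrt r}+\nu)^c.
$$

*Proof.* (a) We may assume $r\ge5$. Take $w_j=e^{-j/\sqrt r}$ for $0\le j<r$. Newman's inequality [14] states that
$$
\prod_j\Big|\frac{w_j-w}{w_j+w}\Big|\le e^{-\sqrt r}\qquad(e^{-\sqrt r}\le w\le1).
$$
This range contributes at most $e^{-\sqrt r}$ to (14). On the remaining range, $|B|\le1$ and $1-a\le2e^{-\sqrt r}$, so (4) bounds the contribution by $Ce^{-\sqrt r/2}$.

(b) Part (a) gives $\sigma_{r+1}\le Ce^{-\sqrt r/2}$. Kuznetsov's estimate [17] bounds the $L^1$ distance between the viscous and inviscid solutions by $C\sqrt{\nu t}$. Both solutions are bounded by one, so their $L^2$ distance is at most $C\nu^{1/4}$ for $t\le1$.

Let $f\perp V_r$ be a unit vector. Its pairing $G_f^0$ with the inviscid solution satisfies
$$
\|G_f^0\|_{L^2(0,1)}\le\delta:=C(e^{-\sqrt r/2}+\nu^{1/4}).
$$
For $0<\eta\le1/2$, apply (8) and (12) to the inviscid solution on $[0,1-\eta]$. Take $N=\lceil\eta^{-2}\rceil$ and $\tau=1/(2Q)$. Both $2^{-N}$ and $\Omega(1-\eta)^N$ decay faster than every power of $\eta$, so
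$$
\max_{[0,\Omega(1-\eta)]}|f|\le C\eta^{-C_2}\delta+C\eta .
$$
At any time and viscosity, (4) bounds the part of $\int f\,dm_t$ beyond this interval by $C\eta^{3/4}$. Thus
$$
E_r(t)\le C\eta^{-C_2}\delta+C\eta^{3/4}.
$$
Choose $\eta=\delta^{1/(C_2+1)}$ when $\delta$ is small. Otherwise, use $E_r\le1$. ∎

**Corollary 1 (Threshold in the Training Time).** *Let $\nu=0$, and fix $T>0$ and $t>1$. As $\varepsilon\downarrow0$, the smallest POD rank allowing error $\varepsilon$ at time $t$ is*
$$
\Big(\frac{4U^2}{\pi^2\kappa}+o(1)\Big)\varepsilon^{-2}\quad\text{if }T<1,
\qquad
O\big(\log^2(1/\varepsilon)\big)\quad\text{if }T\ge1.
$$

### 4.3 Interpretation for the Benchmark

The table evaluates the limiting constants for $\nu=0$ and $t=\pi/2$, when $U=1$. Its entries come from (3) and Theorem 1, not from simulations.

| Training time $T$ | Decay rate $\gamma$ | Resolution factor $\kappa$ | $\lim\sqrt r\,E_r$ |
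|---|---|---|---|
| 0.25 | 2.45 | 1.46 | 0.53 |
| 0.50 | 1.71 | 2.43 | 0.41 |
| 0.75 | 1.21 | 5.74 | 0.27 |
| 0.90 | 0.89 | 18.1 | 0.15 |

The shorter training intervals have faster singular-value decay and larger extrapolation error. Captured snapshot energy is therefore a poor guide to post-shock accuracy.

The experiment in [1] builds its model from data up to time $0.24$. In our units this is $T\approx1.51$, with $\nu\approx0.031$. Although described as the onset of shock formation, this cutoff lies beyond the inviscid breaking time, on the favourable side of the threshold. Our results do not contradict those computations. They show that, in the regimes treated here, moving the cutoff below $1/(2\pi)$ imposes an algebraic floor that no change to the assimilation can remove.

## 5. Conclusion

For Burgers' equation with sine data, the breaking time separates algebraic from root-exponential extrapolation by POD at zero viscosity. Before that time, the optimal corrected forecast has an explicit asymptotic error, both without viscosity and when the rank is proportional to $1/\nu$. Good subspaces exist throughout, so the loss is caused by learning the subspace from smooth snapshots.

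Some questions remain open. For positive viscosity with $\nu r\to0$, we prove the $r^{-1/2}$ lower bound but not a matching upper bound. The exponents in Theorem 3 are not optimised. Finally, the exact constants use the pole structure of sine data and concern the spatially continuous problem.

## Appendix A. Inviscid Inverse Estimate

We prove (12). Suppose first that $f$ is a polynomial of degree below $N$. For $t<1$, Fubini's formula [11] gives $c_k(t)=2J_k(kt)/(kt)$.

Put $y=Y(t)$ and $p=\sqrt{1-t^2}$. Bessel's equation shows that
$$
Z_k(y)=k!\,e^kk^{-k}p^{1/2}J_k(kt)
$$
satisfies
$$
Z_k''=(k^2+q)Z_k,\qquad q=-\frac{t^2(4+t^2)}{4(1-t^2)^3}.
$$
Moreover, $Z_k\sim e^{-ky}$ as $y\to\infty$, and $|q(y)|\le Cy^{-2}e^{-y}$. Define
$$
q_1(y)=\int_y^\infty|q|,\qquad q_2(y)=\int_y^\infty q_1\le C\big(1+\log_+(1/y)\big).
$$

For a potential with finite first absolute moment on a half-line, Marchenko's representation [18, Lemma 3.1.1] gives
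$$
Z_k(y)=e^{-ky}+\int_y^\infty\mathcal A(y,v)e^{-kv}dv.
$$
The kernel is independent of $k$ and satisfies
$$
|\mathcal A(y,v)|\le\tfrac12q_1\big(\tfrac{y+v}2\big)e^{q_2(y)-q_2((y+v)/2)}
\le\tfrac12q_1(v/2)e^{q_2(y)-q_2(v)}.
$$
We use this on $[Y(T),\infty)$.

Set $\beta_k=2k^{k-1}e^{-k}/k!$ and $\phi(y)=\sum_k\beta_kf_ke^{-ky}$. Then
$$
tp^{1/2}G_f(t)=\phi(y)+\int_y^\infty\mathcal A(y,v)\phi(v)\,dv.
$$
Since $te^y\le1$, the bounded function $\psi(y)=e^{y-q_2(y)}|\phi(y)|$ satisfies
$$
\psi(y)\le\|G_f\|_\infty+\tfrac12\int_y^\infty q_1(v/2)\psi(v)\,dv.
$$
Grönwall's inequality yields
$$
e^y|\phi(y)|\le e^{2q_2(Y(T)/2)}\|G_f\|_\infty\le Q\|G_f\|_\infty .
$$
Now $P=e^y\phi$ is a polynomial in $a=e^{-y}$ of degree below $N$, and $e^y\phi''=(1+a\partial_a)^2P$. Markov's inequality on $I$ gives $e^y|\phi''(y)|\le9N^4Q\|G_f\|_\infty$.

It remains to remove $\beta_k$. Binet's formula gives
$$
\frac1{k^2\beta_k}=\sqrt{\frac\pi{2k}}\,
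\exp\int_0^\infty\Big(\frac12-\frac1v+\frac1{e^v-1}\Big)e^{-kv}\frac{dv}v .
$$
The integrand is positive. Expanding the exponential shows that the right side equals $\int_0^\infty e^{-kv}d\chi(v)$ for a positive measure $\chi$, with $\int e^{-v}d\chi=e/2$. Therefore
$$
e^{-y}f(e^{-y})=\int_0^\infty\phi''(y+v)\,d\chi(v),
$$
and $\|f\|_I\le CN^4Q\|G_f\|_\infty$.

For general $\|f\|\le1$, truncation after $N$ terms changes both $f$ on $I$ and $G_f$ by at most $\omega^N(1-\omega^2)^{-1/2}$. Enlarging $Q$ proves (12). ∎

## Appendix B. Viscous Inverse Estimate

We prove (13) by recovering $f$ near zero from Taylor coefficients and then following the leading pole. Let $\|f\|\le1$, and put
$$
L=\log(1/\nu),\qquad \rho=\nu^{-1/2},\qquad N=\Big\lceil\frac1{\nu\sqrt L}\Big\rceil,\qquad a_*=\sqrt\nu\,L^3.
$$
Throughout, $\nu$ is sufficiently small. Note that $\nu N\to0$.

### B.1 Diagonal Dominance

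Give $\sum_{k\in\mathbb Z}v_ke^{ikx}$ the submultiplicative norm $\sum|v_k|\rho^k$. Let $b_n$ be the norm of $u_n$ at $t=0$. Its highest mode contributes $d_n=\rho^nD_n$. We claim that
$$
b_n\le\tfrac32d_n\qquad(n\le N). \tag{21}
$$

Set $x_n=b_n/[d_n(1+\nu)^n]$, so that $x_1=1$. Equation (6) and the inequality $d_n/d_{n-1}\ge\rho/2$ give
$$
x_n\le\sum_{i=1}^{n-1}p_ix_ix_{n-i}+2\nu^{3/2}nx_{n-1},
\qquad p_i=\frac{nd_id_{n-i}}{2(n-1)d_n}.
$$
The weights $p_i$ sum to one, and Stirling's formula gives $p_i\ge ci^{-3/2}$.

We prove $x_n\le1+\epsilon n^{3/2}$ by induction, where $\epsilon=C_0\nu^{3/2}$. For any fixed $C_0$, we may assume $\epsilon N^{3/2}\le1/4$. If $i\le j$ and $i+j=n\le N$, then
$$
n^{3/2}-i^{3/2}-j^{3/2}\ge\tfrac12i\sqrt j,\qquad \epsilon(ij)^{3/2}\le\tfrac14i\sqrt j .
$$
The induction hypothesis thus gives $x_ix_j\le1+\epsilon n^{3/2}-\epsilon i\sqrt j/4$. Since $\sum_{i\le n/2}p_i\,i\sqrt{n-i}\ge cn$,
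$$
x_n\le1+\epsilon n^{3/2}-c\epsilon n+\tfrac52\nu^{3/2}n .
$$
A large $C_0$ closes the induction. Both $1+\epsilon N^{3/2}$ and $(1+\nu)^N$ tend to one, proving (21).

### B.2 Recovery Near Zero

Let $A_*=\max_{k\le N}|f_k|\rho^{-k}$ be attained at $k=n$. By (21),
$$
|g_n|\ge2A_*\big(d_n-(b_n-d_n)\big)\ge A_*d_n\ge A_*(\rho/2)^n.
$$
Equation (9) with $\tau=2/\rho$ gives
$$
A_*\le6^N\big(\|G_f\|_\infty+Q(4Q\sqrt\nu)^N\big).
$$
For $0\le a\le a_*$, we have $|f(a)|\le A_*N\rho L^{3N}+2a_*^N$. Now $N\log L=o(1/\nu)$, whereas $\nu NL\to\infty$. Hence, for every fixed $A'>0$,
$$
\max_{[0,a_*]}|f|\le e^{o(1/\nu)}\big(\|G_f\|_\infty+e^{-A'/\nu}\big). \tag{22}
$$

### B.3 Propagation Along the Leading Pole

The function $a_1(t)$ is continuous and satisfies $a_1(t)\le2t$. Thus each $a\in[a_*,a_1(T)]$ equals $a_1(t)$ for some $t\in[a/2,T]$. At that time, Lemmas 1 and 2 give
$$
4\nu a|f(a)|\le\|G_f\|_\infty+\max_{[0,a_2(t)]}|f|,\qquad
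a_2(t)\le ae^{-c(\nu a)^{2/3}}.
$$
Passing from $a$ to $a_2(t)$ increases $(\nu a)^{-2/3}$ by at least $2c/3$. Iteration therefore reaches $[0,a_*]$ within
$$
O\big((\nu a_*)^{-2/3}\big)=O\big(1/(\nu L^2)\big)
$$
steps. Each step costs a factor of at most $1+(4\nu a_*)^{-1}\le e^{2L}$. The total factor is $e^{O(1/(\nu L))}$, so (22) extends to $[0,a_1(T)]$.

Finally, Lemma 2 gives $\omega-a_1(T)=O(\nu^{2/3})$. Truncate $f$ at degree $O(1/\nu)$, with error at most $e^{-A'/\nu}$ on $I$. By Chebyshev's growth inequality, extending the bound for this polynomial to $I$ costs a factor $\exp(O(\nu^{-1}\nu^{1/3}))=e^{o(1/\nu)}$. This proves (13). ∎

## References

1. M. S. H. Y. Kasyap, M. Mathur and A. Kalur, "Extrapolative Operator Inference with State Correction: An Error-Triggered Windowed 4D-Var Framework," arXiv:2611.38085, 2026.
2. M. Ohlberger and S. Rave, "Reduced Basis Methods: Success, Limitations and Future Challenges," *Proceedings of ALGORITMY*, 2016.
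3. C. Greif and K. Urban, "Decay of the Kolmogorov N-Width for Wave Problems," *Appl. Math. Lett.* 96, 2019.
4. V. Ehrlacher, D. Lombardi, O. Mula and F.-X. Vialard, "Nonlinear Model Reduction on Metric Spaces. Application to One-Dimensional Conservative PDEs in Wasserstein Spaces," *ESAIM: M2AN* 54, 2020.
5. J. S. Hesthaven, B. Peherstorfer and B. Unger, "Nonlinear Model Reduction for Transport-Dominated Problems," arXiv:2602.01397, 2026.
6. L. Demanet and A. Townsend, "Stable Extrapolation of Analytic Functions," *Found. Comput. Math.* 19, 2019.
7. L. N. Trefethen, "Quantifying the Ill-Conditioning of Analytic Continuation," *BIT* 60, 2020.
8. D. Bessis and J.-D. Fournier, "Pole Condensation and the Riemann Surface Associated with a Shock in Burgers' Equation," *J. Physique Lett.* 45, 1984.
9. D. Senouf, "Dynamics and Condensation of Complex Singularities for Burgers' Equation I, II," *SIAM J. Math. Anal.* 28, 1997.
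10. J. A. C. Weideman, "Dynamics of Complex Singularities of Nonlinear PDEs," in *Recent Advances in Industrial and Applied Mathematics*, Springer, 2022.
11. D. T. Blackstock, "Connection between the Fay and Fubini Solutions for Plane Sound Waves of Finite Amplitude," *J. Acoust. Soc. Am.* 39, 1966.
12. S. D. Fisher and C. A. Micchelli, "The n-Width of Sets of Analytic Functions," *Duke Math. J.* 47, 1980.
13. B. Beckermann and A. Townsend, "On the Singular Values of Matrices with Displacement Structure," *SIAM J. Matrix Anal. Appl.* 38, 2017.
14. D. J. Newman, "Rational Approximation to |x|," *Michigan Math. J.* 11, 1964.
15. G. Pólya and I. Schur, "Über zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen," *J. Reine Angew. Math.* 144, 1914.
16. R. Geelen, S. Wright and K. Willcox, "Operator Inference for Non-Intrusive Model Reduction with Quadratic Manifolds," *Comput. Methods Appl. Mech. Engrg.* 403, 2023.
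17. N. N. Kuznetsov, "Accuracy of Some Approximate Methods for Computing the Weak Solutions of a First-Order Quasi-Linear Equation," *USSR Comput. Math. Math. Phys.* 16, 1976.
18. V. A. Marchenko, *Sturm–Liouville Operators and Applications*, Birkhäuser, 1986.
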